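# The Price of Adapting to Directional Curvature in Online Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Charikar, Pabbaraju and Tewari recently gave an algorithm for non-convex losses that adapts to the strong convexity of the cumulative loss. On non-decreasing curvature sequences, it matches the regret of a learner who knows the sequence in advance, up to constants. We ask whether such a guarantee is possible when cumulative curvature is a matrix that can both grow and shrink. We show that it is not, even with unlimited computation. In dimension $T^{1+\varepsilon}$, we construct curvature sequences on which the regret is $O(\log T)$ if the sequence is known, and $\Omega(\sqrt T)$ if it is revealed online. This is the largest possible gap. More generally, for every horizon $T\ge d$, every algorithm loses a factor $\Omega(d^{1/2-\varepsilon})$ against the minimax regret for a known sequence. The exponent $1/2$ is optimal: we give an algorithm that loses a factor $O(\sqrt d\log^2T)$ on all sequences. If the matrices never decrease, as happens with convex losses, the factor is an absolute constant.

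## 1 Introduction

Curvature determines how fast one can learn online. The minimax regret is $\Theta(\sqrt T)$ for convex Lipschitz losses and $\Theta(\log T)$ for strongly convex ones (Zinkevich, 2003; Hazan et al., 2007; Abernethy et al., 2008). A single algorithm attains these rates and those in between (Bartlett et al., 2007).

Charikar et al. (2026) extended this theory to non-convex losses. Let $S_t$ be the strong convexity constant of the sum of the first $t$ losses. In fixed dimension, their Follow-the-Perturbed-Leader (FTPL) algorithm has regret of order
$$\inf_{\gamma\ge0}\Big[\gamma+\sum_{t=1}^T\frac1{S_t+\gamma}\Big].$$
For every non-decreasing sequence with bounded increments, they prove a matching one-dimensional lower bound, which applies even to learners who know the sequence. Advance knowledge of such curvature is therefore worth only a constant factor.

The number $S_t$ describes only the flattest direction, and the applications behind their work have more structure. The continual-learning regularizer of Kirkpatrick et al. (2017) weights parameters unequally. A non-convex data term can cancel accumulated curvature in some directions and leave it intact in others. It is natural to record cumulative curvature by a matrix, and to ask:

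> *Can one algorithm compete, on every sequence of cumulative curvature matrices, with the best learner who knows that sequence in advance?*

We show that the answer is no, and we determine the exponent of the best competitive ratio. We call this ratio the *price of adaptivity*. Our contributions are the following.

- **A polynomial lower bound.** The price is $\Omega_\varepsilon(d^{1/2-\varepsilon})$ for all $T\ge d$. For $d\ge T^{1+\varepsilon}$ it is $\Theta_\varepsilon(\sqrt T/\log T)$, so an algorithm that ignores curvature already has the optimal ratio. In the hard instances, curvature rises, falls, and then returns in every direction but one.

- **A nearly matching upper bound.** We give an algorithm whose regret is within $O(\sqrt d\log^2T)$ of the minimax regret for every curvature sequence.

- **A separation from convex losses.** On non-decreasing matrix sequences, the price is at most $34$ in every dimension. The polynomial price thus comes from the ability of non-convex losses to remove curvature.

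## 2 Related Works

**Curvature Adaptivity.** The closest work is Charikar et al. (2026). It builds on the non-convex FTPL analyses of Agarwal et al. (2019) and Suggala and Netrapalli (2020). Our benchmark is the matrix version of its minimax regret for a prescribed curvature sequence. For convex losses, adaptation to unknown curvature is studied by Bartlett et al. (2007), van Erven and Koolen (2016), and Asgari (2026), among others. Garber et al. (2020) consider non-convex losses with a convex sum that arrive in random order.

**Limits of Adaptivity.** Mhammedi and Koolen (2020) and Carmon and Hinder (2024) prove lower bounds for adapting to unknown Lipschitz constants and comparator norms. We take the term "price of adaptivity" from the latter. We know of no earlier super-constant lower bound on the ratio studied here.

**Techniques.** Our bound for a known sequence uses minimax duality and the information-theoretic analysis of Thompson sampling (Russo and Van Roy, 2016; Bubeck et al., 2015), with a quantized target as in Dong and Van Roy (2018). Our adaptive algorithm uses the Prod update (Cesa-Bianchi et al., 2007) relative to a baseline (Even-Dar et al., 2008), with weight sharing (Herbster and Warmuth, 1998) and multi-scale normalization (Chen et al., 2021). The geometric lemma in our lower bound uses the block restricted isometry property (Eldar and Mishali, 2009) and the sorting argument of Candès et al. (2006).

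## 3 Adapting to Directional Curvature

**Problem Setup.** Let $\mathcal X$ be the Euclidean unit ball in $\mathbb R^d$, and let $T\ge2$. An oblivious adversary fixes $1$-Lipschitz functions $f_1,\dots,f_T:\mathcal X\to\mathbb R$. In round $t$, the learner picks a possibly random $x_t\in\mathcal X$ and then sees all of $f_t$. With $F_t=\sum_{i\le t}f_i$, its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal X}F_T(x).$$
We write $\|x\|_H^2=x^\top Hx$ and set $1/0=\infty$.

**Curvature.** A *profile* is a sequence $H=(H_1,\dots,H_T)$ of positive semidefinite matrices with $\|H_t-H_{t-1}\|_{\rm op}\le1/4$, where $H_0=0$. The bound on increments is the matrix form of the condition $s_t-s_{t-1}\le L/2D$ of Charikar et al. (2026).

A sequence of $1$-Lipschitz losses *obeys* $H$ if $F_t-\frac12\|\cdot\|_{H_t}^2$ is convex on $\mathcal X$ for every $t$. In particular, every $F_t$ is convex, although the individual losses need not be. The minimax regret for a known profile is
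$$\mathfrak R_T(H)=\inf_{\mathcal A}\ \sup_{f_{1:T}\text{ obeys }H}\mathbb E[\mathrm{Reg}_T].$$

**Price of Adaptivity.** An *adaptive* algorithm knows $d$ and $T$, and chooses $x_t$ from $f_{1:t-1}$ and $H_{1:t}$. We place no limit on its computation. Define
$$\mathrm{Price}(d,T)=\inf_{\mathcal A\text{ adaptive}}\ \sup_H\ \sup_{f_{1:T}\text{ obeys }H}\frac{\mathbb E[\mathrm{Reg}_T]}{\mathfrak R_T(H)}\ \ge 1.$$

If the losses are convex and $H_t$ is the sum of their individual curvature matrices, then the profile is non-decreasing. In this case the scalar theory carries over.

**Proposition 1 (Non-decreasing Profiles).** *There is an adaptive algorithm with $\mathrm{Reg}_T\le34\,\mathfrak R_T(H)$ whenever the losses obey a profile with $H_1\preceq\dots\preceq H_T$.*

For a general profile, set $G_0=1$ and define
$$m_t=\min_{\|w\|=1}\ \max_{0\le u\le t}\ w^\top H_uw,\qquad G_t=\max_{1\le u\le t}\ \min\Big\{\sqrt u,\ \frac u{m_u}\Big\}.$$
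Thus every direction has had curvature at least $m_t$ at some time up to $t$, where the time may depend on the direction. Since $G_1=1$, the sequence $G_t$ is non-decreasing.

**Lemma 2 (Benchmark).** *Every profile satisfies $\mathfrak R_T(H)\ge G_T/64$ and $\mathfrak R_T(H)\ge\frac9{256}\ln(T+1)$.*

We now give an algorithm that competes with $G_T$. Let $\theta=1+\ln T$, and let $C_1$ be a large absolute constant. Fix a $1/T$-net of $\mathcal X$ of size at most $(3T)^d$. An *expert* $a$ is a pair consisting of a net point $x_a$ and a rate $\eta_a\in\{2^{-j}:2\le j\le\lceil\log_24T\rceil\}$. Put $\omega=\big((T+1)\sum_a1/\eta_a\big)^{-1}$.

> **Algorithm 1 (Guarded Elimination).** Initialize $w_{0,a}=\omega$ and $R_0=\Psi_0\equiv0$. For $t=1,\dots,T$:
>
> 1. Let $\Gamma_t$ be the least power of two that is at least $G_{t-1}$. Set $\Delta_t=C_1d\theta^2\Gamma_t$ and $\lambda_t=(\Delta_t\Gamma_t)^{-1/2}$. Let $\tau$ be the last round with $\Gamma_\tau<\Gamma_t$, or $0$ if there is none.
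> 2. Let $K_t=\{x\in\mathcal X:\Psi_{t-1}(x)\le\Delta_t\}$. Let $y_t$ minimize $F_{t-1}(x)+\frac{\lambda_t}2\sum_{\tau<i<t}\|x-y_i\|^2$ over $K_t$. If $K_t$ is empty, let $y_t$ minimize $\Psi_{t-1}$ over $\mathcal X$.
> 3. Play $x_a$ with probability $w_{t-1,a}$, and play $y_t$ with the remaining probability.
> 4. Put $g_{t,a}=f_t(x_a)-f_t(y_t)$ and
> $$w_{t,a}=\big(w_{t-1,a}(1-\eta_ag_{t,a})+\omega\big)\exp(-\eta_a\nu_t),$$
> where $\nu_t\ge0$ is the least value for which $\sum_aw_{t,a}\le1$.
> 5. Record the charge $c_t=f_t(y_t)-\nu_t$. Set $R_t=\sum_{i\le t}c_i-F_t$ and $\Psi_t=\max\{\Psi_{t-1},-R_t\}$.

**Theorem 3 (Adaptive Regret).** *If the losses obey $H$, then Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}_T]=O\big(\sqrt d\,\log^2T\big)\cdot G_T=O\big(\sqrt d\,\log^2T\big)\cdot\mathfrak R_T(H).$$

**Proof Sketch.** The value $\Psi_t(x)$ is the most by which $x$ has ever trailed the learner's charges. The baseline $y_t$ disregards points that have trailed by more than about $dG_t$. The experts guarantee that these points cannot overtake the learner. Past curvature confines the remaining points to a convex set of diameter about $G_t\sqrt{d/t}$. On sets of this size, the baseline has regret about $\sqrt d\,G_T$. Appendix A contains the full proofs for this section.

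## 4 Lower Bound

Our hard profiles have two parameters, a slope $\mu\in(0,1/4]$ and a unit vector $v$. Let $n=\lfloor T/3\rfloor$ and $s_t=\mu\min\{t,|t-2n|\}$. Define
$$H^{\mu,v}_t=\begin{cases}s_tI,&t\le2n,\\ s_t(I-vv^\top),&t>2n.\end{cases}$$
The direction $v$ may be flat for the last third of the game. The scalar bound of Charikar et al. (2026) is then of order $\sqrt T$. A learner who knows $v$ can do much better.

**Theorem 4 (Known Direction).** *For all $d\ge1$, $T\ge8$, $\mu\in(0,1/4]$ and unit vectors $v$,*
$$\mathfrak R_T(H^{\mu,v})=O\big(\mu^{-1}\ln(2+\mu^2T)\big).$$

Informally, the adversary can flatten the direction $v$ only by lowering the loss of points displaced along it. The informed learner profits from this, and the profit pays for the last third of the game. An adaptive learner finds out $v$ too late to collect it.

**Theorem 5 (Unknown Direction).** *For every $\varepsilon\in(0,1)$ there are constants $k_\varepsilon,C_\varepsilon$ with the following property. If $k:=\min\{d^{1-\varepsilon},T\}\ge k_\varepsilon$, then there is $\mu\in(0,1/4]$ such that:*

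1. *$\mathfrak R_T(H^{\mu,v})\le C_\varepsilon\sqrt{T/k}\,\ln k$ for every unit vector $v$.*
2. *Every adaptive algorithm has $\mathbb E[\mathrm{Reg}_T]\ge\sqrt T/10$ on some profile $H^{\mu,v}$ and some loss sequence that obeys it.*

The construction must remove curvature while giving every point a nonnegative expected loss in every round. It must also keep the cumulative loss strongly convex during the removal.

We do this by maintaining exponentially many candidate subspaces and repeatedly discarding a random half. Each step subtracts a quadratic and adds the square of a seminorm that is small on the surviving candidates. The key lemma says that the seminorms of two disjoint halves cannot both be small at the same point. So the added term cancels the subtracted one in expectation everywhere, although it is negligible on the eventual survivor. We then recurse inside the survivor. Appendix B proves both theorems.

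**Corollary 6 (Price of Adaptivity).** *For every $\varepsilon\in(0,1)$, with $k=\min\{d^{1-\varepsilon},T\}$,*
$$c_\varepsilon\,\frac{\sqrt k}{\ln(2k)}\ \le\ \mathrm{Price}(d,T)\ \le\ C\min\Big\{\sqrt d\,\ln^2T,\ \frac{\sqrt T}{\ln T}\Big\},$$
*where $c_\varepsilon>0$ depends only on $\varepsilon$ and $C$ is absolute.*

*Proof.* The lower bound follows from Theorem 5 if $k\ge k_\varepsilon$, and from $\mathrm{Price}\ge1$ otherwise. The first upper bound is Theorem 3. For the second, inequality (2) below with $\gamma_t=\sqrt T$ gives regret at most $\sqrt T$, and Lemma 2 bounds the denominator. ∎

The separation also holds in the $\ell_1$-Lipschitz setting of Charikar et al. (2026). By Kashin (1977), there is a linear map $\iota:\mathbb R^d\to\mathbb R^{2d}$ with $\|x\|\le\|\iota x\|_1\le C'\|x\|$ for an absolute constant $C'$. On the domain $\iota(\mathcal X)$, our hard losses are $1$-Lipschitz in $\ell_1$. Conversely, every loss that is $1$-Lipschitz in $\ell_1$ pulls back to a $C'$-Lipschitz loss on $\mathcal X$. After division by $C'$, Theorem 4 applies with slope $\mu/C'$.

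## 5 Conclusion

Constant-factor adaptivity extends from scalar curvature to non-decreasing matrix curvature on the ball. Once non-convex losses can remove curvature, the price is $\min\{d,T\}^{1/2-o(1)}$, up to factors logarithmic in $T$. We have not removed the $d^{\varepsilon}$ and logarithmic gaps in Corollary 6. Algorithm 1 takes time exponential in $d$, and we leave open whether an oracle-efficient method attains the same ratio.

## A Proofs from Section 3

In both appendices, $\xi_1,\xi_2,\dots$ are independent uniform signs. We use the standard bound $\mathbb E|\xi_1+\dots+\xi_n|\ge\sqrt n/2$.

All our lower bounds use random losses whose conditional mean, given the earlier signs, is nonnegative at every point. Any learner then has nonnegative expected loss. Hence its expected regret is at least $-\mathbb E\min F_T$ on some realization of the losses.

Suppose that $\Phi$ is $\alpha$-strongly convex on a convex set $K$ and is minimized there at $y$. If $f$ is $1$-Lipschitz, then for all $x\in K$,
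$$\Phi(x)+f(x)\ \ge\ \Phi(y)+f(y)+\tfrac\alpha2\|x-y\|^2-\|x-y\|\ \ge\ \Phi(y)+f(y)-\tfrac1{2\alpha}.\tag{1}$$

In this appendix, write $s_t=\lambda_{\min}(H_t)$. Given $0<\gamma_1\le\dots\le\gamma_T$, let $x_t$ minimize $F_{t-1}+\frac{\gamma_t}2\|\cdot\|^2$ over $\mathcal X$. Summing (1) over the rounds gives the usual bound
$$\mathrm{Reg}_T\le\frac{\gamma_T}2+\sum_{t=1}^T\frac1{2(s_{t-1}+\gamma_t)}.\tag{2}$$

### A.1 Proof of Proposition 1

Let $\gamma>0$ be the unique solution of $\gamma=\sum_{t=1}^T1/(s_t+\gamma)$.

**Upper bound.** Following the balancing rule of Bartlett et al. (2007), set $\gamma_0=0$ and let $\gamma_t>0$ solve $\gamma_t=\gamma_{t-1}+1/(s_t+\gamma_t)$. Summing the increments after the last time at which $\gamma_t\le\gamma$ shows that $\gamma_T\le2\gamma$.

We have $s_t+\gamma_t\ge s_1+\gamma_1\ge1$ and $s_{t-1}\ge s_t-\frac14$. Hence $s_{t-1}+\gamma_t\ge\frac34(s_t+\gamma_t)$. By (2), the regret is at most $\frac76\gamma_T\le\frac73\gamma$.

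**Lower bound.** We run the construction of Charikar et al. (2026) along the flattest direction of each $H_t$. Let $w_t$ be a unit eigenvector of $H_t$ with eigenvalue $s_t$. Set $z_0=0$ and $\bar\xi_t=\xi_t\mathbf 1[\|z_{t-1}\|\le\frac12]$, and define
$$z_t=z_{t-1}+\frac{\bar\xi_tw_t}{4(s_t+\gamma)},\qquad f_t(x)=\tfrac12\|x-z_{t-1}\|^2_{H_t-H_{t-1}}-\tfrac12\bar\xi_t\langle w_t,x-z_{t-1}\rangle.$$

The choice of $\gamma$ gives $\sum_t(s_t+\gamma)^{-2}\le1$. Thus $\|z_t\|\le3/4$ always, and the losses are $1$-Lipschitz and obey $H$. Also $\mathbb E\|z_T\|^2\le1/16$, so Markov's inequality gives $\mathbb E\bar\xi_t^2\ge3/4$. By orthogonality of martingale increments,
$$\mathbb EF_T(z_T)=\sum_t\mathbb E\bar\xi_t^2\Big[\frac{s_t}{32(s_t+\gamma)^2}-\frac1{8(s_t+\gamma)}\Big]\le-\frac{9\gamma}{128}.$$
Hence $\mathfrak R_T(H)\ge9\gamma/128$. Finally, $\frac73\cdot\frac{128}9<34$. ∎

### A.2 Proof of Lemma 2

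Since $H_t\preceq\frac t4I$, any sequence that obeys the profile $(\frac t4I)_t$ also obeys $H$. For that profile, the number $\gamma$ of Section A.1 satisfies
$$\gamma\ge\sum_t\frac1{t+\gamma}\ge\ln(T+1)-\gamma.$$
The bound $9\gamma/128$ now gives the second claim.

For the first claim, fix $n\le T$. Let $w$ attain the minimum in the definition of $m_n$, and let $P=ww^\top$. For $u\le n$,
$$H_u\preceq2PH_uP+2(I-P)H_u(I-P)\preceq M_u:=2\min\{m_n,\tfrac u4\}P+\tfrac u2(I-P).$$
Moreover, $0\preceq M_u-M_{u-1}\preceq I/2$.

Put $r=\min\{1,\sqrt n/(8m_n)\}$ and $x^\star=-r\,\mathrm{sign}(\xi_1+\dots+\xi_n)\,w$. Define
$$f_u(x)=\begin{cases}\frac12\|x\|^2_{M_u-M_{u-1}}+\frac12\xi_u\langle w,x\rangle,&u\le n,\\[2pt] \frac18\|x-x^\star\|^2,&u>n.\end{cases}$$
These losses obey $H$, because $H_u\preceq H_n+\frac{u-n}4I$ for $u>n$. They satisfy
$$-\mathbb EF_T(x^\star)\ge\frac{r\sqrt n}4-m_nr^2\ge\frac{r\sqrt n}8\ge\frac1{64}\min\Big\{\sqrt n,\frac n{m_n}\Big\}.$$
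Maximizing over $n$ completes the proof. ∎

### A.3 Proof of Theorem 3

Let $V_t(x)=\sum_{i\le t}\|x-y_i\|^2$.

**Claim 7.** *We have $\sum_t\mathbb Ef_t(x_t)\le1+\sum_tc_t$. Also, there is an absolute constant $C_0$ such that, for all $x\in\mathcal X$ and $0\le u\le t$,*
$$R_t(x)\le R_u(x)+C_0\big(\sqrt{d\theta V_t(x)}+d\theta\big).\tag{3}$$

*Proof.* Let $Z_t=\sum_aw_{t,a}/\eta_a$. Either $\nu_t=0$ or $\sum_aw_{t,a}=1$. Therefore
$$Z_t+\nu_t\le\sum_a\frac{w_{t,a}\exp(\eta_a\nu_t)}{\eta_a}=Z_{t-1}-\sum_aw_{t-1,a}g_{t,a}+\frac1{T+1}.$$
Since $\mathbb Ef_t(x_t)=f_t(y_t)+\sum_aw_{t-1,a}g_{t,a}$ and $Z_0=1/(T+1)$, summing over $t$ proves the first statement.

For the second, take $u<t$. Since $|\eta_ag_{i,a}|\le\frac12$, the weight $\omega$ added in round $u+1$ gives
$$1\ge w_{t,a}\ge\tfrac23\,\omega\prod_{i=u+1}^t(1-\eta_ag_{i,a})\exp(-\eta_a\nu_i).$$
Take logarithms, and use $\ln(1-z)\ge-z-z^2$ for $|z|\le\frac12$. As $-g_{i,a}-\nu_i=c_i-f_i(x_a)$, we obtain
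$$R_t(x_a)-R_u(x_a)\le\frac{\ln(2/\omega)}{\eta_a}+\eta_aV_t(x_a).$$
Here $\ln(2/\omega)=O(d\theta)$. Choosing $x_a$ within $1/T$ of $x$ yields
$$R_t(x)-R_u(x)\le1+O(d\theta)/\eta_a+\eta_a(2V_t(x)+2).$$
Because $V_t(x)\le4T$, some available rate is within a factor two of $\min\{\frac14,\sqrt{d\theta/V_t(x)}\}$. That rate gives (3). ∎

By Claim 7 and $\Gamma_T\le2G_T$, it suffices to prove that
$$\max_xR_t(x)\le\bar R_t:=26\,\theta\sqrt{\Delta_t\Gamma_t}=26\sqrt{C_1d}\;\theta^2\,\Gamma_t.$$
We use induction on $t$. Take $C_1\ge26^2$, so that $\bar R_t\le\Delta_t$. Fix $t$ and $x$, drop the subscript $t$ from $\Gamma,\Delta,\lambda$, and put $D=\max\{\Delta,\Psi_t(x)\}$.

**Distance to the baseline.** Let $i\le t$. The choice of $y_i$ gives $\Psi_{i-1}(y_i)\le D$, whether or not $K_i$ is empty. For $u<i$, the function $R_u+\frac12\|\cdot\|^2_{H_u}$ is concave, and $R_u\le\Delta$ by induction. Hence
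$$\tfrac18\|x-y_i\|^2_{H_u}\le R_u\Big(\frac{x+y_i}2\Big)-\frac{R_u(x)+R_u(y_i)}2\le2D.$$
Maximizing over $u<i$ gives $m_{i-1}\|x-y_i\|^2\le16D$.

Since $G_{t-1}\le\Gamma$, each $u<t$ satisfies $u\le\Gamma^2$ or $m_u\ge u/\Gamma$. Using $D\ge\Gamma\ge1$, we conclude that
$$V_t(x)\le4(\Gamma^2+1)+16D\Gamma\theta\le24D\Gamma\theta.\tag{4}$$

**Case 1: $\Psi_t(x)>\Delta$.** Then $R_u(x)=-D$ for some $u\le t$. By (3), (4) and $d\theta^2\Gamma\le D/C_1$,
$$R_t(x)\le-D+C_0\big(\sqrt{24/C_1}+1/C_1\big)D.$$
This is at most $0$ when $C_1$ is large enough.

**Case 2: $\Psi_t(x)\le\Delta$.** Each $\Psi_i$ is convex, so $K_{\tau+1}\supseteq\dots\supseteq K_t$ are convex sets. All of them contain $x$. Let
$$\Phi_i=F_i+\frac\lambda2\sum_{\tau<j\le i}\|\cdot-y_j\|^2.$$
For $\tau<i\le t$, the point $y_i$ minimizes $\Phi_{i-1}+\frac\lambda2\|\cdot-y_i\|^2$ on $K_i$. This function is $\lambda(i-\tau)$-strongly convex. By (1), every $x'\in K_i$ satisfies
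$$\Phi_i(x')\ge\Phi_{i-1}(y_i)+f_i(y_i)-\frac1{2\lambda(i-\tau)}.$$
Take $x'=y_{i+1}$ for $i<t$ and $x'=x$ for $i=t$, and sum. With $c_i\le f_i(y_i)$ and (4), this gives
$$R_t(x)\le R_\tau(y_{\tau+1})+\frac\lambda2V_t(x)+\frac\theta{2\lambda}\le R_\tau(y_{\tau+1})+13\,\theta\sqrt{\Delta\Gamma}.$$
Either $\tau=0$ or $\Gamma_\tau\le\Gamma/2$. In both cases $R_\tau\le\bar R_t/2$, and so $R_t(x)\le\bar R_t$.

This completes the induction. Lemma 2 converts the bound in terms of $G_T$ into the bound in terms of $\mathfrak R_T(H)$. ∎

## B Proofs from Section 4

From now on, $n$ and $s_t$ are as in Section 4. Note that $n\ge T/4$ for $T\ge8$.

### B.1 Proof of Theorem 4

Write $H=H^{\mu,v}$ and $\gamma=1/\mu$, and put
$$\Lambda=\sum_{t=0}^{T-1}\frac1{s_t+\gamma}\le3\big(\mu+\mu^{-1}\ln(1+\mu^2T)\big).$$
We show that $\mathfrak R_T(H)=O(\gamma+\Lambda)$.

#### Step 1: Passing to a prior

A strategy assigns a probability measure on $\mathcal X$ to each history $f_{1:t-1}$. In the product of the weak topologies, the strategies form a compact convex Hausdorff space. Against a finitely supported prior on loss sequences, the expected regret is continuous and affine in the strategy. It is also affine in the prior.

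Under these conditions, the minimax theorem of Fan (1953) allows the minimum over strategies and the supremum over priors to be exchanged. So it suffices to bound the expected regret against a known, finitely supported prior on sequences that obey $H$.

Let $W$ be a minimizer of $F_T$, chosen as a function of $f_{1:T}$. Let $\mathcal F_t$ be generated by $f_{1:t}$, and put $z_t=\mathbb E[W\mid\mathcal F_t]$.

#### Step 2: Quantizing one coordinate of the minimizer

Let $\sigma^2=\mathbb E\langle v,W-z_n\rangle^2$. Let $B$ be the integer nearest to $\langle v,W-z_n\rangle/\sigma$, with $B=0$ if $\sigma=0$. Then $\mathbb E|B|\le3/2$. Comparison with the distribution $2^{-|j|}/3$ on $\mathbb Z$ shows that $B$ has entropy at most $\ln3+\frac32\ln2<3$.

For $t\ge n$, put $y_t=\mathbb E[W\mid\mathcal F_t,B]$. Define
$$M=\max_{n\le t\le T}\mathbb E\|y_t-z_t\|^2_{H_t},$$
and let $u$ be a time that attains the maximum.

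The estimate $\langle v,z_n\rangle+\sigma B$ is within $\sigma/2$ of $\langle v,W\rangle$. Therefore $\mathbb E\langle v,W-y_n\rangle^2\le\sigma^2/4$, and orthogonality gives $\mathbb E\langle v,y_n-z_n\rangle^2\ge3\sigma^2/4$. Since $H_n=\mu nI$, we get
$$T\sigma^2\le6\gamma M.\tag{5}$$

For $t\ge n$, we have $\mathbb E\|y_t-z_t\|^2\le1$ and $\mathbb E\langle v,y_t-z_t\rangle^2\le\sigma^2$. As $H_t\succeq s_t(I-vv^\top)$, the component of $y_t-z_t$ orthogonal to $v$ has second moment at most $(M+\gamma)/(s_t+\gamma)$. Together with (5), this yields
$$\sum_{t=u}^{T-1}\mathbb E\|y_t-z_t\|^2\le(M+\gamma)\Lambda+6\gamma M.\tag{6}$$

#### Step 3: A learner who is told $B$ after round $u$

The sequence $z_0,\dots,z_u,y_u,\dots,y_T=W$ is a martingale in $\mathcal X$. Define
$$(\bar x_t,\delta_t)=\begin{cases}(z_{t-1},\ z_t-z_{t-1}),&t\le u,\\ (y_{t-1},\ y_t-y_{t-1}),&t>u.\end{cases}$$
Apply Jensen's inequality conditionally to $F_{t-1}-\frac12\|\cdot\|^2_{H_{t-1}}$, and use that $f_t$ is $1$-Lipschitz. This gives
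$$\mathbb EF_t(\bar x_t+\delta_t)\ge\mathbb EF_{t-1}(\bar x_t)+\mathbb Ef_t(\bar x_t)-\mathbb E\big[\|\delta_t\|-\tfrac12\|\delta_t\|^2_{H_{t-1}}\big].$$
In the same way, $\mathbb EF_u(y_u)\ge\mathbb EF_u(z_u)+M/2$.

Next, apply the AM–GM inequality to $\delta_t$ when $t\le n$, and to its component orthogonal to $v$ when $t>n$. We find
$$\|\delta_t\|-\tfrac12\|\delta_t\|^2_{H_{t-1}}\le\frac\gamma2\|\delta_t\|^2+\frac1{2(s_{t-1}+\gamma)}+\mathbf 1[t>n]\,|\langle v,\delta_t\rangle|.$$
By orthogonality, $\sum_t\mathbb E\|\delta_t\|^2\le1$ and $\sum_{t>n}\mathbb E\langle v,\delta_t\rangle^2\le\sigma^2$. Telescoping, and then using Cauchy–Schwarz and (5), we obtain
$$\mathbb E\Big[\sum_tf_t(\bar x_t)-F_T(W)\Big]\le\frac{\gamma+\Lambda}2+\sqrt{6\gamma M}-\frac M2.\tag{7}$$

#### Step 4: Sampling $B$ from the posterior

The actual learner plays $x_t=z_{t-1}$ for $t\le u$. For $t>u$, it plays $y(j)=\mathbb E[W\mid\mathcal F_{t-1},B=j]$ with probability $p_j=\Pr[B=j\mid\mathcal F_{t-1}]$.

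Fix $t>u$ and condition on $\mathcal F_{t-1}$. Let $h_j=f_t(y(j))-f_t(z_{t-1})$, so that $|h_j|\le\|y(j)-z_{t-1}\|$. Let $\mathrm{KL}_j$ be the relative entropy of the law of $f_t$ given $B=j$ with respect to the law of $f_t$. By Pinsker's inequality,
$$\mathbb E[f_t(x_t)-f_t(\bar x_t)]=\sum_jp_j\big(\mathbb Eh_j-\mathbb E[h_j\mid B=j]\big)\le\sum_jp_j\|y(j)-z_{t-1}\|\sqrt{2\,\mathrm{KL}_j}.$$

The expectation of $\sum_jp_j\mathrm{KL}_j$ is the conditional mutual information $I(B;f_t\mid\mathcal F_{t-1})$. By the chain rule, these quantities sum to at most the entropy of $B$, which is less than $3$. Cauchy–Schwarz, (6) and (7) now give
$$\mathbb E[\mathrm{Reg}_T]\le\frac{\gamma+\Lambda}2+\sqrt{6\gamma M}+\sqrt{6(M+\gamma)\Lambda+36\gamma M}-\frac M2.$$
The right-hand side is $O(\gamma+\Lambda)$, uniformly over $M\ge0$. ∎

### B.2 Proof of Theorem 5

**Setup.** Let $\rho=\lceil82944^{1/\varepsilon}\rceil$, $q=2304\rho$, $\kappa=10^{-3}$ and $k_\varepsilon=\rho^2$. Let $J\ge1$ be the largest integer with $\rho^{J+1}\le k$. For $0\le j\le J$, put
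$$n_j=2\rho^{J-j},\qquad d_j=2\rho\,(36q)^{J-j}.$$
Since $36q=82944\rho\le\rho^{1/(1-\varepsilon)}$, we have $d_0\le(36q)^{J+1}\le d$. We also have
$$n_j\le d_{j+1}\ \ (j<J),\qquad 16n_0\le T/4\le n,\qquad n_0\ge k/\rho^2.$$

#### Step 1: Seminorms that cannot both be small

**Lemma 8.** *Let $1\le\ell\le p$ be integers, and let $E$ be a Euclidean space of dimension $36qp$. There are $p$-dimensional subspaces $E_\alpha\subseteq E$, indexed by $\alpha\in\{0,1\}^\ell$, and seminorms $N_A\le\|\cdot\|$ on $E$, indexed by $A\subseteq\{0,1\}^\ell$, such that for every $x\in E$:*

*(a) If $A\cap A'=\emptyset$, then $N_A(x)^2+N_{A'}(x)^2\ge\|x\|^2/72$.*

*(b) If $\alpha\in A$, then $N_A(x)^2\le2\,\mathrm{dist}(x,E_\alpha)^2+8\|x\|^2/q$.*

*Proof.* For $N\ge N'$, all singular values of an $N\times N'$ standard Gaussian matrix lie within $\sqrt{N'}+z$ of $\sqrt N$, except with probability $2\exp(-z^2/2)$ (Davidson and Szarek, 2001).

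Let $\mathbf G$ have $36qp$ rows and $2^\ell$ blocks $\mathbf G_\alpha$ of $p$ columns each. Its entries are independent centered Gaussians of variance $1/(36qp)$. Apply the bound above, with $z=2\sqrt{qp}$, to every set of $\min\{q,2^\ell\}$ blocks. The total failure probability is at most $2\cdot2^{\ell q}\exp(-2qp)<1$. We may therefore fix $\mathbf G$ so that
$$\tfrac12\|a\|\le\|\mathbf Ga\|\le\tfrac32\|a\|\quad\text{whenever $a=(a_\alpha)_\alpha$ has at most $q$ nonzero blocks.}\tag{8}$$

Let $E_\alpha$ be the range of $\mathbf G_\alpha$. Put $r(a)=q^{-1/2}\sum_\alpha\|a_\alpha\|$, and define
$$N_A(x)=\min\big\{\|x-\mathbf Ga\|+r(a):\ a_\alpha=0\text{ for all }\alpha\notin A\big\}.$$
This is a seminorm, and the choice $a=0$ shows that $N_A\le\|\cdot\|$.

For (b), write the projection of $x$ onto $E_\alpha$ as $\mathbf G_\alpha a_\alpha$. By (8), $\|a_\alpha\|\le2\|x\|$. Hence $N_A(x)\le\mathrm{dist}(x,E_\alpha)+2\|x\|/\sqrt q$, and squaring gives (b).

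For (a), write $x=h+\mathbf Ga=h'+\mathbf Ga'$, where $a$ and $a'$ attain $N_A(x)$ and $N_{A'}(x)$. Put $c=a-a'$. The supports are disjoint, so $r(c)=r(a)+r(a')$.

Sort the blocks of $c$ by decreasing norm, and split them into consecutive groups $c^0,c^1,\dots$ of $q$ blocks each. The last group may be smaller. The norm of each block of $c^i$ is at most the average block norm in $c^{i-1}$. It follows that $\sum_{i\ge1}\|c^i\|\le r(c)$. By (8),
$$\tfrac12\|c^0\|\le\|\mathbf Gc^0\|\le\|\mathbf Gc\|+\tfrac32r(c).$$
The vector $a$ is the restriction of $c$ to $A$. Applying (8) to its part in each group gives
$$\|\mathbf Ga\|\le\tfrac32\big(\|c^0\|+r(c)\big)\le3\|\mathbf Gc\|+6r(c).$$
Since $\mathbf Gc=h'-h$, we conclude that
$$\|x\|\le4\|h\|+3\|h'\|+6r(c)\le6\big(N_A(x)+N_{A'}(x)\big).$$
This implies (a). ∎

#### Step 2: Removing curvature from a hidden subspace

A *move* is a pair $(g^0,g^1)$ of $1$-Lipschitz functions on $\mathcal X$ with
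$$g^0+g^1\ge0,\qquad g^0(0)=g^1(0)=0.$$
Its *outcome* is a bit $\beta$, and its effect is to add $g^\beta$ to a running sum $S$. Each move may depend on earlier outcomes.

We construct stages $j=0,\dots,J-1$ of moves. For all outcomes, they have the following properties.

- **(P1)** After $j$ stages, $S(x)=\kappa n_j\|x\|^2+Q_j(x)$. Here $Q_j$ is a positive semidefinite quadratic form that vanishes on a subspace $E_j$ of dimension $d_j$.
- **(P2)** Stage $j$ has at most $2n_j$ moves, and $S$ is $\kappa n_{j+1}$-strongly convex throughout it.

Begin with $Q_0=0$ and any subspace $E_0$ of dimension $d_0$. In stage $j$, put $\ell=n_j-n_{j+1}/2$, so that $n_{j+1}\le\ell\le n_j$. Apply Lemma 8 to $E_j$ with $p=d_{j+1}$, and let $P$ be the orthogonal projection onto $E_j$.

The first $\ell$ moves select a string $\alpha\in\{0,1\}^\ell$, one bit at a time. In move $i$, let $A_i^\beta$ be the set of strings that begin with the previous $i-1$ outcomes followed by $\beta$. Set
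$$g^\beta(x)=\kappa\big(144\,N_{A_i^\beta}(Px)^2-\|Px\|^2\big).$$
These functions are $290\kappa$-Lipschitz on $\mathcal X$, and Lemma 8(a) gives $g^0+g^1\ge0$.

Let $A_i$ be the set selected in move $i$, and let $\Pi_i(x)=144\sum_{i'\le i}N_{A_{i'}}(Px)^2$. This function is convex. After $i\le\ell$ moves,
$$S(x)=\kappa(n_j-i)\|x\|^2+\kappa i\,\mathrm{dist}(x,E_j)^2+Q_j(x)+\kappa\Pi_i(x).$$
Since $n_j-i\ge n_{j+1}/2$, this function is $\kappa n_{j+1}$-strongly convex.

Let $E_{j+1}=E_\alpha\subseteq E_j$. The selected string $\alpha$ lies in every $A_i$, and $1152\,\ell/q\le n_{j+1}/2$. By Lemma 8(b),
$$\Pi_\ell(x)\le U(x):=288\,\ell\,\mathrm{dist}(x,E_{j+1})^2+\frac{n_{j+1}}2\|x\|^2.$$
The stage ends with $\ell$ further moves, each with
$$g^0=g^1=\kappa(U-\Pi_\ell)/\ell\ \ge0.$$
Their Lipschitz constant is at most $\kappa(576+1+288)<1$. They replace $\Pi_\ell$ by $U$, passing through convex combinations of the two, so (P2) holds. At the end of the stage, (P1) holds with
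$$Q_{j+1}=Q_j+\kappa\ell\,\mathrm{dist}(\cdot,E_j)^2+288\kappa\ell\,\mathrm{dist}(\cdot,E_{j+1})^2.$$

#### Step 3: Defining the hard distribution

We now stretch the moves to fill the horizon. Put
$$b=\Big\lfloor\sqrt{n/(16n_0)}\Big\rfloor\ge1,\qquad\mu=\frac\kappa{16\rho b}.$$
Then $16n_0b^2\le n\le64n_0b^2$.

To *execute* a move, first play the loss $\frac12(g^0+g^1)$ for $b$ rounds. Then play $f_t=\frac12\xi_t(g^0-g^1)$ until the signs used in this move sum to $\pm b$. The total added is $bg^0$ or $bg^1$, and this defines the outcome.

The loss sequence has three phases.

1. For $t\le n$, play $f_t(x)=(b\kappa n_0/n)\|x\|^2$. Thus $F_n=bS$ for the initial sum $S$.

2. Inside $(n,2n]$, reserve consecutive windows of lengths $8n_jb^2$ for $j=0,\dots,J-1$, with the last one ending at round $2n$. They fit because their total length is at most $16n_0b^2$. Execute stage $j$ in window $j$, and play the zero loss in all unused rounds. If a stage is unfinished when its window ends, declare *failure* and play the zero loss through round $2n$.

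3. Let $v$ be a unit vector in $E_J$, chosen by a fixed rule. After a failure, let $v$ be any fixed unit vector. For $t>2n$, play
$$f_t(x)=\frac\mu2\|x-\langle v,x\rangle v\|^2+\frac12\xi_t\langle v,x\rangle.$$

#### Step 4: The losses obey $H^{\mu,v}$

Every loss is $1$-Lipschitz. In the first phase, $F_t$ has strong convexity constant
$$2b\kappa n_0t/n\ge\kappa t/(32b)\ge\mu t.$$
The target $s_t$ decreases throughout the second phase. So the zero losses before the first window, or after a failure, preserve the required curvature.

While a move is being executed, $F_t$ is a convex combination of $bS$, $b(S+g^0)$ and $b(S+g^1)$. By (P2), $F_t$ is therefore $b\kappa n_{j+1}$-strongly convex throughout window $j$, unless an earlier stage has failed. In that window $2n-t\le16n_jb^2$, and hence
$$s_t=\mu(2n-t)\le16\mu\rho\,n_{j+1}b^2=b\kappa n_{j+1}.$$

In the third phase, $F_t-\frac12\|\cdot\|^2_{H_t^{\mu,v}}$ is the convex function $F_{2n}$ plus a linear function.

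#### Step 5: Failure is unlikely

The time for a simple random walk to reach $\pm b$ has mean $b^2$ and variance $\frac23b^2(b^2-1)$. The durations of different moves are independent. So the time needed to complete stage $j$ has mean at most $4n_jb^2$ and variance at most $2n_jb^4$.

By Chebyshev's inequality, stage $j$ overruns its window with probability at most $1/(8n_j)$. Summing over $j<J$, the probability of failure is at most $1/16$.

#### Step 6: Bounding both regrets

The losses $f_{1:t-1}$ and the matrices $H^{\mu,v}_{1:t}$ are determined by $\xi_1,\dots,\xi_{t-1}$. Indeed, the profile depends on $v$ only after round $2n$. Given these signs, $f_t$ has nonnegative mean at every point. Hence every adaptive algorithm has nonnegative expected loss.

We always have $F_T(0)=0$. If there is no failure, then (P1) gives $F_{2n}(\pm v)=2\kappa b\le2\kappa\sqrt n$, and so
$$\min F_T\le2\kappa\sqrt n-\frac12\Big|\sum_{t>2n}\xi_t\Big|.$$
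This sum has at least $n$ terms, and they are independent of the first two phases. Therefore
$$-\mathbb E\min F_T\ge\frac{15}{16}\Big(\frac14-2\kappa\Big)\sqrt n\ge\frac{\sqrt n}5\ge\frac{\sqrt T}{10}.$$
For each adaptive algorithm, some realization of the signs thus gives a profile and a loss sequence on which $\mathbb E[\mathrm{Reg}_T]\ge\sqrt T/10$. This proves part 2.

For part 1, the inequalities $16n_0b^2\le T\le256n_0b^2$ and $k/\rho^2\le n_0\le k$ give
$$\mu^2T\le k,\qquad\mu^{-1}=16000\rho b\le4000\rho^2\sqrt{T/k}.$$
Theorem 4 now yields $\mathfrak R_T(H^{\mu,v})\le C_\varepsilon\sqrt{T/k}\,\ln k$ for every unit vector $v$. ∎
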